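# Points of closedness and critical points of the Clarke subdifferential of a continuous function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Clarke subdifferential of a non-Lipschitzian function may fail to be closed at a point, and then it does not satisfy the representation formula built on its own limits. For continuous functions on a separable Banach space of dimension at least two, we determine all possible sets of points where it is closed, where it satisfies that formula, and where it contains zero. In each case these are exactly the $F_{\sigma\delta}$ sets if the space is reflexive, and exactly the coanalytic sets if it is not. In particular, closedness can fail at every point of the plane. We also show that a Banach space, separable or not, is reflexive if and only if the Clarke subdifferential of every continuous function on it has a Borel graph.

*Keywords:* Clarke subdifferential; Subdifferential representation formula; Closed operator; Critical point; Coanalytic set; Reflexivity

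## 1. Introduction

Rockafellar proved in [18] that the Clarke subdifferential of a lower semicontinuous (lsc) function on $\mathbb R^n$ can be recovered from proximal subgradients by taking limits and then a closed convex hull. Infinite dimensional versions were obtained, among others, by Treiman [20], by Borwein and Strojwas [3], and by Mordukhovich and Shao [14]. According to [14], an lsc function $f$ on an Asplund space, in particular on a reflexive space, satisfies at each point of its domain

$$\partial_C f(x)=\overline{co}^{\,w^*}\big[\partial_F^L f(x)+\partial_{F,\infty}^L f(x)\big].\tag{1.1}$$

The two sets on the right are the limiting and the singular limiting Fréchet subdifferentials.

Correa, Gajardo and Thibault [9] took formulae of this type as an axiom. They showed that many subdifferential criteria pass between $\partial_C f$ and the operators that represent it. They also pointed out a difficulty when the operator is $\partial_C f$ itself. The equality

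$$\partial_C f(x)=\partial_C^L f(x)+\partial_{C,\infty}^L f(x),\tag{1.2}$$

which is (3.11) in [9], holds for directionally Lipschitzian functions. It fails at the origin for the indicator function of a subset of $\mathbb R^3$ taken from Rockafellar [16], because $\partial_C f$ is not closed there. Closedness of an operator at the points of a given set is also a hypothesis of [9, Theorem 3.1], and much of that paper is devoted to checking it for special classes of functions.

These facts do not tell how large or how complicated the exceptional set can be. One might expect (1.2) to hold generically or, in finite dimensions, almost everywhere. The question studied here is the following: *which sets occur as the set of points where a continuous function satisfies* (1.2)? We ask the same question for the set where $\partial_C f$ is closed and for the set of Clarke critical points.

On a separable Banach space of dimension at least two, the three questions have the same answer. The sets that occur are exactly the $F_{\sigma\delta}$ sets when the space is reflexive (Theorem 4.1), and exactly the coanalytic sets when it is not (Theorem 5.2). A single function gives a prescribed set all three roles, and it can have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0^+$. Separability is not needed for the constructions, nor for the description of critical sets in reflexive spaces. This leads to a characterization of reflexivity among all Banach spaces (Corollary 5.1).

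Clarke subdifferentials with prescribed behavior have mostly been constructed for Lipschitzian functions. We mention Rockafellar's example [19], the Baire category results of Borwein and Wang [4] and of Borwein, Moors and Wang [2], and the explicit constructions of Daniilidis and Flores [11] and of Daniilidis, Deville and Tapia-García [10]. For all such functions, (1.2) holds everywhere and the critical set is closed. Our statements are closer in form to Zahorski's description [21] of sets of nondifferentiability, and to the work of Buczolich, Hanson, Rmoutil and Zürcher [5] on the lower pointwise Lipschitz constant. For the nonreflexive case, the nearest precedent is due to Ostrovskii [15]. He used trees to build, in the dual of any nonreflexive space, convex sets whose weak\* closure requires transfinitely many passages to bounded limits. We know of no earlier description of the three families of sets above, and of no earlier example of a nowhere closed Clarke subdifferential.

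Section 2 derives the necessary conditions and treats the real line. Section 3 contains the main construction, which prescribes Clarke subgradients on countably many $F_\sigma$ sets with at most one error at each point. It is applied to reflexive spaces in Section 4 and to nonreflexive spaces in Section 5.

## 2. Representation formula and necessary conditions

Throughout, $X$ is a real Banach space and $\mathbb B$ is the closed unit ball of $X^*$. Open and closed balls of $X$ are denoted by $B(x;r)$ and $B[x;r]$. We put $\mathbb N=\{1,2,\dots\}$ and $d(\cdot,\emptyset)=+\infty$. We refer to [13] for descriptive set theory.

Let $f:X\to\mathbb R$ be continuous. For an open ball $V\subset X$, put

$$\varphi_V(x)=\inf_{\varepsilon>0}\ \sup_{\substack{x'\in B(x;\varepsilon)\\ 0<t<\varepsilon}}\ \inf_{v\in V}\frac{f(x'+tv)-f(x')}{t}.$$

The function $\varphi_V$ is upper semicontinuous, and it increases when $V$ shrinks. The generalized directional derivative of [17] and the Clarke subdifferential are

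$$f^\uparrow(x;h)=\sup_{V\ni h}\varphi_V(x),\qquad \partial_C f(x)=\{x^*:\langle x^*,h\rangle\le f^\uparrow(x;h)\ \text{ for all }h\in X\}.\tag{2.1}$$

One has $\partial_C(c(f-p))=c(\partial_Cf-p)$ for $c>0$ and $p\in X^*$. For Lipschitzian functions $g$ we use the calculus of [6], including the inequality

$$\limsup_{t\to0^+}\frac{g(y+tv)-g(y)}{t}\le\max_{\zeta\in\partial_Cg(y)}\langle\zeta,v\rangle.\tag{2.2}$$

The Fréchet subdifferential $\partial_Ff(x)$ consists of those $x^*$ for which $f(x+h)\ge f(x)+\langle x^*,h\rangle+o(\|h\|)$.

With an operator $T:X\rightrightarrows X^*$ we associate, as in [9], two operators defined by sequences:

$$T^L(x)=\{w^*\text{-}\lim x_k^*:\ x_k\to x,\ x_k^*\in T(x_k)\},$$

$$T^L_\infty(x)=\{w^*\text{-}\lim \alpha_kx_k^*:\ \alpha_k\to0^+,\ x_k\to x,\ x_k^*\in T(x_k)\}.$$

For $T=\partial_Ff$ and $T=\partial_Cf$ these are the operators in (1.1) and (1.2).

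**Definition 2.1.** For a continuous function $f:X\to\mathbb R$, we set

$$\begin{aligned}
\operatorname{Rep}(f)&=\{x:\ \partial_Cf(x)=\partial_C^Lf(x)+\partial^L_{C,\infty}f(x)\},\\
\operatorname{Clo}(f)&=\{x:\ \partial_Cf(x)=\partial_C^Lf(x)\},\\
\operatorname{Crit}(f)&=\{x:\ 0\in\partial_Cf(x)\}.
\end{aligned}$$

The inclusions $T\subset T^L\subset T^L+T^L_\infty$ always hold. Hence $\operatorname{Rep}(f)\subset\operatorname{Clo}(f)$. Since $\partial_Cf(x)$ is convex, each of the first two equalities just says that the convex hull of its right-hand side lies in $\partial_Cf(x)$.

The first lemma describes these convex hulls. The passage from bounded nets to sequences in its proof is well known; see Borwein and Fitzpatrick [1].

**Lemma 2.1.** *Assume that $X$ is separable or reflexive. Let $T:X\rightrightarrows X^*$, and let $\widetilde T$ be either $T^L$ or $T^L+T^L_\infty$. Then there are operators $\Gamma_m:X\rightrightarrows 2m\mathbb B$ with $\|\cdot\|\times w^*$-closed graphs such that*

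$$co\,\widetilde T(x)=\bigcup_{m\in\mathbb N}\Gamma_m(x)\qquad\text{for all }x\in X.$$

**Proof.** The operators

$$\Phi_m(x)=\bigcap_{j\in\mathbb N}\operatorname{cl}_{w^*}\big[m\mathbb B\cap T(B(x;1/j))\big],\qquad
\Psi_m(x)=\bigcap_{j\in\mathbb N}\operatorname{cl}_{w^*}\Big[m\mathbb B\cap\bigcup_{0<\alpha<1/j}\alpha T(B(x;1/j))\Big]$$

have closed graphs and increase with $m$.

Suppose that $x^*$ lies in the $w^*$-closure of each set of a sequence $B_j\subset m\mathbb B$. Then $x^*$ is the $w^*$-limit of a sequence $x_j^*\in B_j$. When $X$ is separable, this follows from the metrizability of $(m\mathbb B,w^*)$. When $X$ is reflexive, the Eberlein–Šmulian theorem places $x^*$ in the weak closure of a countable part of each $B_j$. These countable sets lie in a separable reflexive subspace, whose bounded sets are weakly metrizable, and the assertion follows again.

Since $w^*$-convergent sequences are bounded, we obtain $T^L=\bigcup_m\Phi_m$ and $T^L_\infty=\bigcup_m\Psi_m$. Let $\Gamma_m(x)$ be the set of convex combinations of $m$ elements of $\Phi_m(x)$, or of $\Phi_m(x)+\Psi_m(x)$, according to the case. Its graph is closed by $w^*$-compactness. $\square$

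**Proposition 2.1.** *Let $X$ be reflexive and $f:X\to\mathbb R$ be continuous. Then the graph of $\partial_Cf$ is an $F_{\sigma\delta}$ subset of $X\times X^*$ for the norm topology, and $\operatorname{Crit}(f)$ is $F_{\sigma\delta}$. If $X$ is also separable, then $\operatorname{Clo}(f)$ and $\operatorname{Rep}(f)$ are $F_{\sigma\delta}$.*

**Proof.** For $\Gamma_m$ as in Lemma 2.1 and $s>0$, the set

$$\{(x,q)\in X\times X^*:\ \Gamma_m(x)\cap(q+s\mathbb B)\ne\emptyset\}\tag{2.3}$$

is closed, by $w^*$-compactness.

Apply the lemma first to $T=\partial_Ff$ and $\widetilde T=T^L+T^L_\infty$. By (1.1), reflexivity and Mazur's theorem, $\partial_Cf(x)$ is the norm closure of $\bigcup_m\Gamma_m(x)$. Thus, for $r>0$, the set

$$\{(x,q):\ d(q,\partial_Cf(x))<r\}\tag{2.4}$$

is the union of the sets (2.3) over all $m$ and all rational $s\in\,]0,r[$. It is therefore $F_\sigma$. Intersecting over $r=1/j$ shows that the graph is $F_{\sigma\delta}$, and so is its section $\operatorname{Crit}(f)$.

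Now let $X$ be separable, and let $D$ be a countable dense subset of $X^*$. Apply the lemma to $T=\partial_Cf$, with either choice of $\widetilde T$. The inclusion $\bigcup_m\Gamma_m(x)\subset\partial_Cf(x)$ holds if and only if, for all $m,j\in\mathbb N$ and $q\in D$,

$$\Gamma_m(x)\cap(q+j^{-1}\mathbb B)=\emptyset\qquad\text{or}\qquad d(q,\partial_Cf(x))<2/j.$$

Necessity is clear. Conversely, these conditions put every element of $\Gamma_m(x)$ within distance $3/j$ of the closed set $\partial_Cf(x)$, for every $j$. The first alternative defines an open set of points $x$, and the second an $F_\sigma$ set by (2.4). The result follows. $\square$

Without reflexivity, the weak\* closure of a convex set need not be its norm closure, and we obtain a weaker conclusion.

**Proposition 2.2.** *Let $X$ be separable and $f:X\to\mathbb R$ be continuous. Then $\operatorname{Rep}(f)$, $\operatorname{Clo}(f)$ and $\operatorname{Crit}(f)$ are coanalytic.*

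**Proof.** The supremum in (2.1) may be restricted to a countable base of open balls. Hence $f^\uparrow$ is a Borel function on $X\times X$. The complement of $\operatorname{Crit}(f)$ is the projection of the Borel set $\{(x,h):f^\uparrow(x;h)<0\}$, so it is analytic.

For each of the other two sets, take the corresponding operators $\Gamma_m$ of Lemma 2.1 with $T=\partial_Cf$. The complement is the union over $m$ of the projections on $X$ of the sets

$$\{(x,q,h):\ q\in\Gamma_m(x),\ \langle q,h\rangle>f^\uparrow(x;h)\}.$$

These are Borel subsets of the Polish spaces $X\times(2m\mathbb B,w^*)\times X$. $\square$

The next proposition explains why the real line will be excluded.

**Proposition 2.3.** *If $f:\mathbb R\to\mathbb R$ is continuous, then $\operatorname{Rep}(f)=\operatorname{Clo}(f)=\mathbb R$, and hence $\operatorname{Crit}(f)$ is closed.*

**Proof.** The domain of $\partial_Ff$ is dense. Let $a(x)\le b(x)$ be the limits, as $\varepsilon\to0^+$, of the infimum and the supremum of $\partial_Ff(B(x;\varepsilon))$. Put $J(x)=[a(x),b(x)]\cap\mathbb R$. Since $a$ is lower and $b$ is upper semicontinuous, we have $J^L+J^L_\infty\subset J$. By (1.1), $\partial_Cf\subset J$. Therefore $x\in\operatorname{Rep}(f)$ whenever $\partial_Cf(x)=J(x)$.

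By (1.1) again, this equality holds unless $a(x)=-\infty$, $b(x)=+\infty$ and $\partial_F^Lf(x)=\emptyset$. In that case $\partial_Cf(x)=\emptyset$, and $d(0,\partial_Ff(y))\to\infty$ as $y\to x$. So $f$ has no local minimum near $x$. It is then quasiconcave near $x$, and hence monotone on a small interval on each side of $x$. On each of these intervals the Fréchet subgradients have a constant sign. It follows that $d(0,J(y))\to\infty$ as $y\to x$ with $y\neq x$. Thus $\partial_C^Lf(x)=\emptyset$, and both sides of (1.2) are empty. $\square$

## 3. Continuous functions with prescribed Clarke subgradients

In this section $X$ is any nonzero Banach space. Fix $e^*\in X^*\setminus\{0\}$ and $e\in X$ with $\langle e^*,e\rangle=1$, and put

$$G=\mathbb B+\mathbb Re^*.$$

**Definition 3.1.** A set $A\subset X^*$ is *admissible* if it is convex, $w^*$-compact and contains $\mathbb B$. We then write $\|A\|=\sup_{q\in A}\|q\|$.

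A *non-Lipschitzian modulus* is a nondecreasing function $\omega:\,]0,\infty[\,\to\,]0,\infty[$ such that $\omega(t)/t\to\infty$ as $t\to0^+$. A function $f$ *has modulus* $\omega$ if $|f(x)-f(y)|\le\omega(\|x-y\|)$ whenever $0<\|x-y\|\le1$.

To put a set $A$ into the subdifferential, we shall insert translates $Me^*+A$ with $|M|$ large. At points where translates with both signs are present, convexity restores $A$. At other points the inserted subgradients escape to infinity and leave only the singular directions $\pm e^*$.

The first lemma performs one insertion, on a nowhere dense set. As in Rockafellar's example [19], it uses the primitive of the characteristic function of a set of positive measure with empty interior.

**Lemma 3.1.** *Let $g:X\to\mathbb R$ be Lipschitzian, $A$ be admissible, $M\in\mathbb R$, $0<\lambda<1$ and $0<\theta<\theta'$. Put $L=2(\operatorname{Lip}g+\|Me^*\|+\|A\|)$, and suppose that $\partial_Cg\subset\theta G$ on a ball $B[a;r]$.*

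*Then there are an $L$-Lipschitzian function $u$, with $|u|\le Lr$ and $u=0$ outside $B(a;r)$, and a closed nowhere dense set $\Delta$ with $a\in\Delta\subset B(a;r)$, such that*

(a) $\partial_C(g+u)\subset\theta'G$ *on* $B[a;r]\setminus\Delta$;

(b) $\partial_C(g+u)\subset Me^*+A$ *on* $\Delta$;

(c) $Me^*+\lambda A\subset\partial_F(g+u)(a)$.

**Proof.** Choose $\eta\in\,]0,1]$ with $\eta L\le\min\{\theta'-\theta,1-\lambda\}$. For $s>0$, define

$$\chi_s(x)=\min\Big\{1,\max\Big\{0,\eta\log\frac{s}{\|x-a\|}\Big\}\Big\},\qquad\chi_s(a)=1.$$

This Lipschitzian function vanishes outside $B(a;s)$ and equals $1$ on $B[a;s\exp(-1/\eta)]$. Moreover $\|x-a\|\,\partial_C\chi_s(x)\subset\eta\mathbb B$.

Let $g_0,g_1$ be Lipschitzian with $g_0(a)=g_1(a)$, and let $\chi=\chi_s$. For a fixed $x$, write

$$g_0+\chi(g_1-g_0)=(1-\chi(x))g_0+\chi(x)g_1+(\chi-\chi(x))(g_1-g_0).$$

The sum and product rules give

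$$\partial_C\big(g_0+\chi(g_1-g_0)\big)(x)\subset(1-\chi(x))\partial_Cg_0(x)+\chi(x)\partial_Cg_1(x)+\eta\operatorname{Lip}(g_1-g_0)\,\mathbb B.\tag{3.1}$$

Let $P\subset\mathbb R$ be a closed nowhere dense set with Lebesgue density $1$ at $0$, and let $\psi(t)=\int_0^t\mathbf 1_P$. Denote by $\sigma_A$ the support function of $A$, so that $\|h\|\le\sigma_A(h)\le\|A\|\|h\|$. Put $\rho=\frac r2\exp(-1/\eta)$ and

$$\ell(x)=g(a)+M\langle e^*,x-a\rangle,\qquad v(x)=\lambda\psi(\sigma_A(x-a)),$$

$$u=\chi_r(\ell-g)+\chi_\rho v,\qquad \Delta=\{x\in B[a;\rho]:\ \sigma_A(x-a)\in P\}.$$

The set $\Delta$ is closed and contains $a$. It is nowhere dense because this is true of its trace on every ray issuing from $a$. Applying (3.1) with $g_0=0$ to both terms of $u$ shows that $u$ is $L$-Lipschitzian. Since $u(a)=0$, we get $|u|\le Lr$.

The function $\psi$ is nondecreasing and $1$-Lipschitzian. Hence $v(x+h)-v(x)\le\lambda\sigma_A(h)$, and $\partial_Cv\subset\lambda A$ everywhere. Moreover, $v$ is constant near each point of $B[a;\rho]\setminus\Delta$. On $B(a;2\rho)$ we have $g+u=\ell+\chi_\rho v$, so (3.1) yields

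$$\partial_C(g+u)(x)\subset Me^*+\chi_\rho(x)\partial_Cv(x)+\eta L\mathbb B.$$

For $x\in\Delta$, the right-hand side lies in $Me^*+\lambda A+(1-\lambda)\mathbb B\subset Me^*+A$. This proves (b). For $x\in B[a;\rho]\setminus\Delta$, it lies in $\theta'G$.

Near a point $x\in B[a;r]\setminus B[a;\rho]$ we have $g+u=g+\chi_r(\ell-g)$. There (3.1) gives $\partial_C(g+u)(x)\subset\theta G+\eta L\mathbb B\subset\theta'G$, which completes (a).

Finally, $\psi'(0)=1$ gives $(g+u)(a+h)=\ell(a+h)+\lambda\sigma_A(h)+o(\|h\|)$. This implies (c). $\square$

The second lemma turns subdifferential bounds into an inequality that is preserved by uniform limits. It is an elementary relative of the multidirectional mean value inequalities of Clarke and Ledyaev [7]; see also [8].

**Lemma 3.2.** *Let $g:X\to\mathbb R$ be Lipschitzian, $W\subset X$, $H\subset X$ be nonempty, convex and compact, and $c\in\mathbb R$. Suppose that for each $y\in W$ there is $v\in H$ with $\max_{\zeta\in\partial_Cg(y)}\langle\zeta,v\rangle<c$. Then*

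$$\min_{v\in H}g(x+tv)\le g(x)+ct\qquad\text{whenever }t>0\text{ and }x+[0,t]H\subset W.$$

**Proof.** The set of $\tau\in[0,t]$ such that $\min_{v\in H}g(x+\tau v)\le g(x)+c\tau$ is closed and contains $0$. Let $\tau$ be its largest element, let $v$ attain the minimum, and put $y=x+\tau v$.

If $\tau<t$, then (2.2) provides $v'\in H$ and $\tau'\in\,]0,t-\tau]$ with $g(y+\tau'v')\le g(y)+c\tau'$. Since $\tau v+\tau'v'\in(\tau+\tau')H$, this contradicts the maximality of $\tau$. $\square$

Given admissible sets $A_k$, $k\in\mathbb N$, we write

$$C(S)=\overline{co}^{\,w^*}\Big(G\cup\bigcup_{k\in S}A_k\Big)\qquad\text{for }S\subset\mathbb N.$$

This closed convex set contains the line $\mathbb Re^*$, so $C(S)+\mathbb Re^*=C(S)$.

**Theorem 3.1.** *For each $k\in\mathbb N$, let $A_k$ be admissible and let $F_k\subset U_k\subset X$, where $F_k$ is $F_\sigma$ and $U_k$ is open. Let $\omega$ be a non-Lipschitzian modulus. Then there are a continuous function $f:X\to\mathbb R$ with modulus $\omega$ and pairwise disjoint sets $N_k\subset U_k$ such that*

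$$C(\{k:x\in F_k\})\subset\partial_Cf(x)\subset C(\{k:x\in F_k\cup N_k\})\qquad\text{for all }x\in X.\tag{3.2}$$

**Proof.** Add an index $0$ with $A_0=\mathbb B$ and $F_0=U_0=X$. Write each $F_k$ as a countable union of closed sets. Consider all quadruples $(k,Z,\lambda,\epsilon)$ in which $k\ge0$, $Z$ is one of the closed sets chosen for $F_k$, $\lambda\in\,]0,1[$ is rational, and $\epsilon=\pm1$. List them as $(k_j,Z_j,\lambda_j,\epsilon_j)$, $j\in\mathbb N$, with each one repeated infinitely often. Put

$$M_j=\epsilon_j\,j\,\|A_{k_j}\|,\qquad Q_j=M_je^*+A_{k_j}.$$

Fix a sequence $(j(i))_{i\in\mathbb N}$ that takes every value in $\mathbb N$ infinitely often, and let $\theta_i=1-2^{-i-1}$ for $i\ge0$.

(I) *Construction of $f$.* Starting from $g_0=0$ and $\Sigma_0=\emptyset$, we construct Lipschitzian functions $g_i=g_{i-1}+u_i$ and pairwise disjoint closed nowhere dense sets $\Delta_i$. With $\Sigma_i=\Delta_1\cup\dots\cup\Delta_i$, they will satisfy

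$$\partial_Cg_i\subset\theta_iG\ \text{ on }X\setminus\Sigma_i,\qquad \partial_Cg_i\subset Q_{j(n)}\ \text{ on }\Delta_n\quad(n\le i),\tag{3.3}$$

$$|u_i|\le2^{-i}\min\{1,d(\cdot,\Sigma_{i-1})^2\},\qquad u_i\text{ has modulus }2^{-i}\omega.\tag{3.4}$$

Suppose that step $i-1$ is complete, and let $j=j(i)$. Take a maximal subset $Y_i$ of $Z_j$ whose points are at mutual distance at least $1/i$. For each $y\in Y_i$, choose a ball $B[a_y;r_y]$ inside the nonempty open set

$$\big(B(y;1/(4i))\cap U_{k_j}\big)\setminus\Sigma_{i-1}.$$

On each of these balls, apply Lemma 3.1 with the data $g_{i-1},A_{k_j},M_j,\lambda_j,\theta_{i-1},\theta_i$. Let $u_i$ be the sum of the resulting functions and $\Delta_i$ the union of the resulting sets.

The balls are at mutual distance at least $1/(2i)$, and the constant $L$ of the lemma is the same for all of them. Hence $u_i$ is $L$-Lipschitzian, $\Delta_i$ is closed and nowhere dense, and (3.3) holds.

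The constant $L$ does not depend on the radii, so we may choose the radii after the centers. The first condition in (3.4) holds when each $r_y$ is small enough, because $|u_i|\le Lr_y$ on $B[a_y;r_y]$ and $a_y\notin\Sigma_{i-1}$. For the second, choose $t_0>0$ with $Lt\le2^{-i}\omega(t)$ on $]0,t_0]$, and require $r_y\le t_0/2$ for all $y$. Then, for $x\neq x'$,

$$|u_i(x)-u_i(x')|\le L\min\{\|x-x'\|,t_0\}\le2^{-i}\omega(\|x-x'\|).$$

By (3.4), the functions $g_i$ converge uniformly to a continuous function $f$ with modulus $\omega$. Put

$$N_k=\bigcup\{\Delta_i:\ k_{j(i)}=k\},\qquad \widetilde Z_j=Z_j\cup\bigcup\{\Delta_i:\ j(i)=j\}.$$

The sets $N_k\subset U_k$ are pairwise disjoint, and $\widetilde Z_j\subset F_{k_j}\cup N_{k_j}$. Each $\widetilde Z_j$ is closed, since every point of $\Delta_i$ lies within distance $1/i$ of $Z_{j(i)}$.

(II) *The first inclusion.* Let $x\in Z_j$ and $\zeta\in M_je^*+\lambda_jA_{k_j}$. For each $i$ with $j(i)=j$, the maximality of $Y_i$ gives a center $a\in\Delta_i$ with $\|a-x\|<2/i$. By Lemma 3.1(c), $\zeta\in\partial_Fg_i(a)$. By (3.4), $|f-g_i|\le\|\cdot-a\|^2$, so $\zeta\in\partial_Ff(a)$.

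Consequently $\varphi_V(a)\ge\inf_{v\in V}\langle\zeta,v\rangle$ for every open ball $V$. These centers tend to $x$ and $\varphi_V$ is upper semicontinuous, so the same inequality holds at $x$. By (2.1), $\zeta\in\partial_Cf(x)$.

Now let $x\in F_k$. For every rational $\lambda\in\,]0,1[$, the set $\partial_Cf(x)$ contains $Me^*+\lambda A_k$ for values of $M$ of both signs and of arbitrarily large modulus. Being closed and convex, it contains $A_k+\mathbb Re^*$. The index $k=0$ gives $G\subset\partial_Cf(x)$ for every $x$. The first inclusion in (3.2) follows.

(III) *The second inclusion.* Fix $x$, and let $C$ be the right-hand side of (3.2). By the separation theorem, it suffices to prove that $f^\uparrow(x;h)\le c$ whenever $h\in X$ and $c\in\mathbb R$ satisfy $c>\sup_{q\in C}\langle q,h\rangle$. Since $G\subset C$, such $h$ and $c$ satisfy $\langle e^*,h\rangle=0$ and $c>0$.

Let $V$ be an open ball containing $h$. Choose $\varepsilon>0$ with $H:=h+[-\varepsilon,\varepsilon]e\subset V$, and put $\mu=\max_{v\in H}\|v\|$. For $j\ge\mu/\varepsilon$ and $\zeta\in Q_j$,

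$$\langle\zeta,h-\epsilon_j\varepsilon e\rangle\le\|A_{k_j}\|(\mu-\varepsilon j)\le0<c.\tag{3.5}$$

Let $W$ be an open neighborhood of $x$ that misses each of the finitely many closed sets $\widetilde Z_j$ with $j<\mu/\varepsilon$ and $x\notin\widetilde Z_j$. We check the hypothesis of Lemma 3.2 for every $g_i$. Let $y\in W$. By (3.3), there are three cases.

- If $y\notin\Sigma_i$, then $\partial_Cg_i(y)\subset G\subset C$, and we take $v=h$.
- If $y\in\Delta_n$ with $n\le i$ and $j=j(n)<\mu/\varepsilon$, then $x\in\widetilde Z_j\subset F_{k_j}\cup N_{k_j}$. Hence $\partial_Cg_i(y)\subset Q_j\subset C$, and we again take $v=h$.
- If $y\in\Delta_n$ with $n\le i$ and $j=j(n)\ge\mu/\varepsilon$, then we take $v=h-\epsilon_j\varepsilon e$ and use (3.5).

Thus $\min_{v\in H}g_i(x'+tv)\le g_i(x')+ct$ for all $i$, whenever $x'+[0,t]H\subset W$. By uniform convergence, the same inequality holds for $f$. This gives $\varphi_V(x)\le c$, and therefore $f^\uparrow(x;h)\le c$. $\square$

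When every $F_k$ is open, the choice $U_k=F_k$ turns (3.2) into an equality. We illustrate this with operators of the form considered in [9, Remark 3.2].

**Corollary 3.1.** *Let $K^0\subset X^*$ be a $w^*$-closed convex cone containing a line, and let $\gamma:X\to[1,\infty[$ be lower semicontinuous. Then some continuous function $f$ satisfies $\partial_Cf(x)=K^0+\gamma(x)\mathbb B$ for all $x\in X$.*

**Proof.** Take $e^*\ne0$ with $\mathbb Re^*\subset K^0$. Apply Theorem 3.1 to the sets $r\mathbb B+(K^0\cap m\mathbb B)$, where $r\ge1$ is rational and $m\in\mathbb N$. The corresponding sets $F=U$ are $X$ for $r=1$ and $\{\gamma>r\}$ for $r>1$. $\square$

## 4. The reflexive case

Since the sets $N_k$ are disjoint, the two index sets in (3.2) differ by at most one element. We shall therefore encode membership in a set $E$ by a property that is insensitive to finitely many additional indices. The following lemma is valid in any nonzero Banach space.

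**Lemma 4.1.** *Let $E\subset X$. Suppose that there are $e^*\ne0$, $p\in X^*$, admissible sets $A_k$ and $F_\sigma$ sets $F_k$ such that, with $S(x)=\{k:x\in F_k\}$,*

(i) $\inf_kd(p,A_k)=0$;

(ii) $C(S(x))=C(\mathbb N)$ *for all* $x\in E$;

(iii) $p\notin C(S(x)\cup I)$ *for all* $x\notin E$ *and all finite* $I\subset\mathbb N$.

*Then, for every non-Lipschitzian modulus $\omega$, there is a continuous function $f$ with modulus $\omega$ such that*

$$\operatorname{Rep}(f)=\operatorname{Clo}(f)=\operatorname{Crit}(f)=E,\qquad \liminf_{y\to x}d(0,\partial_Cf(y))=0\ \text{ for all }x\in X.\tag{4.1}$$

**Proof.** The sets $D_k=\{x:\langle e^*,x\rangle\in\mathbb Q+k\sqrt2\}$ are dense, $F_\sigma$ and pairwise disjoint. Let $g$ be the function given by Theorem 3.1 for the sets $A_k$, $F_k\cup D_k$ and $U_k=X$. Then

$$C(S(x))\subset\partial_Cg(x)\subset C(S(x)\cup I_x)\subset C(\mathbb N),$$

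where $I_x$ has at most two elements. Moreover, $A_k\subset\partial_Cg$ on $D_k$. By (i), every $x\in X$ is therefore the limit of a sequence of points at which $g$ has Clarke subgradients converging to $p$ in norm.

If $x\notin E$, then (iii) gives $p\in\partial_C^Lg(x)\setminus\partial_Cg(x)$. Hence $x\notin\operatorname{Clo}(g)$.

If $x\in E$, then $\partial_Cg(x)=C(\mathbb N)$, and this set contains $p$ by (i). It is $w^*$-closed and contains all the values of $\partial_Cg$, so it contains $\partial_C^Lg(x)$. Let $q\in C(\mathbb N)$, and let $v=w^*\text{-}\lim\alpha_nx_n^*$ be an element of $\partial^L_{C,\infty}g(x)$. Then

$$q+v=w^*\text{-}\lim\big((1-\alpha_n)q+\alpha_nx_n^*\big)\in C(\mathbb N).$$

Thus $x\in\operatorname{Rep}(g)$.

It follows that $f=c(g-p)$ satisfies (4.1) for every $c>0$. Since $\inf_{0<t\le1}\omega(t)/t>0$, this function has modulus $\omega$ when $c$ is small. $\square$

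**Theorem 4.1.** *Let $X$ be a reflexive Banach space of dimension at least two, $E\subset X$, and $\omega$ be a non-Lipschitzian modulus. The following assertions are equivalent:*

(a) *$E$ is an $F_{\sigma\delta}$ set;*

(b) *some continuous function $f$ with modulus $\omega$ satisfies* (4.1);

(c) *$E=\operatorname{Crit}(f)$ for some continuous function $f$.*

*If $X$ is also separable, they are equivalent to each of the following:*

(d) *$E=\operatorname{Clo}(f)$ for some continuous function $f$;*

(e) *$E=\operatorname{Rep}(f)$ for some continuous function $f$.*

*The implication* (a)$\Rightarrow$(b) *holds in every Banach space of dimension at least two.*

**Proof.** Assertion (b) implies (c), (d) and (e). Under the stated assumptions, each of these implies (a) by Proposition 2.1.

Assume (a), and write $E=\bigcap_kF_k$ with a decreasing sequence of $F_\sigma$ sets. Since $\dim X\ge2$, there are $e^*\neq0$ and a unit vector $h$ with $\langle e^*,h\rangle=0$. Take $p\in X^*$ with $\langle p,h\rangle=2$, and put

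$$A_k=co\big(\mathbb B\cup\{(1-1/k)p\}\big).$$

Condition (i) of Lemma 4.1 is clear. Condition (ii) holds because $S(x)=\mathbb N$ for $x\in E$. If $x\notin E$ and $I$ is finite, then $S(x)\cup I$ is finite. The supremum of $\langle\cdot,h\rangle$ on $C(S(x)\cup I)$ is then less than $2$, which gives (iii). $\square$

For example, (1.2) can hold exactly at the points of $\mathbb Q^2$, or exactly at the other points of $\mathbb R^2$. The choice $E=\emptyset$ shows that the phenomenon found in [16] can occur everywhere.

**Corollary 4.1.** *On every Banach space of dimension at least two there is a function $f$, locally Hölder of every exponent less than one, whose Clarke subdifferential is closed at no point. The Clarke normal cone to its epigraph is closed at no boundary point.*

**Proof.** Use (a)$\Rightarrow$(b) with $E=\emptyset$ and $\omega(t)=t(1+|\log t|)$. For the last assertion, recall that $x^*\in\partial_Cf(x)$ if and only if $(x^*,-1)$ is a Clarke normal to the epigraph at $(x,f(x))$. $\square$

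**Remark 4.1.** The growth condition on $\omega$ cannot be weakened. If $\liminf_{t\to0^+}\omega(t)/t<\infty$, subdividing segments shows that every function with modulus $\omega$ is Lipschitzian. For such a function $\operatorname{Rep}(f)=X$.

**Remark 4.2.** For the functions of Lemma 4.1, the type of convergence used to define closedness is immaterial. At points of $E$, the subdifferential is closed under arbitrary $w^*$-convergent nets. At the other points, closedness already fails for norm convergent sequences.

## 5. The nonreflexive case

Nonreflexivity enters through the following form of a theorem of James.

**Theorem 5.1** ([12]). *If $X$ is not reflexive, there are sequences $(z_i)_{i\ge0}$ in $X$ and $(z_j^*)_{j\ge0}$ in $X^*$, with $\|z_i\|\le1$ and $\|z_j^*\|\le2$, such that $\langle z_j^*,z_i\rangle=1$ for $j\le i$ and $\langle z_j^*,z_i\rangle=0$ for $j>i$.*

Fix such sequences. Define $\pi:\ell_1\to X$ by $\pi(t)=\sum_{i\ge0}t_iz_i$, and put $w_i^*=z_i^*-z_{i+1}^*$. Then

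$$\langle z_j^*,\pi(t)\rangle=\sum_{i\ge j}t_i,\qquad\langle w_i^*,\pi(t)\rangle=t_i.\tag{5.1}$$

**Lemma 5.1.** *The map $\pi$ sends closed subsets of the positive cone $\ell_1^+$ to closed subsets of $X$.*

**Proof.** Let $t^n\in\ell_1^+$ be such that $\pi(t^n)$ converges. By (5.1), the tails $\sum_{i\ge j}t_i^n$ converge as $n\to\infty$, uniformly in $j$. Hence $t^n$ converges coordinatewise, and its tails tend to zero as $j\to\infty$, uniformly in $n$. Since the coordinates are nonnegative, $t^n$ converges in $\ell_1$. The assertion follows from the continuity of $\pi$. $\square$

Let $\mathcal S$ be the set of nonempty finite sequences of positive integers. For $\alpha\in\mathbb N^{\mathbb N}$, write $\alpha|n=(\alpha_1,\dots,\alpha_n)$.

**Definition 5.1.** A set $E\subset X$ is *co-Souslin* if there are closed sets $R_s\subset X$, $s\in\mathcal S$, such that

$$X\setminus E=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{n\in\mathbb N}R_{\alpha|n}.\tag{5.2}$$

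When $X$ is separable, the co-Souslin sets are exactly the coanalytic sets [13, Theorem 25.7]. In the next proof we index a sequence provided by nonreflexivity by the nodes of a tree, as Ostrovskii does in [15]. Here the purpose is to obtain a convex cone whose nonzero elements detect infinite branches.

**Theorem 5.2.** *Let $X$ be a nonreflexive Banach space and $\omega$ be a non-Lipschitzian modulus. For every co-Souslin set $E\subset X$, some continuous function $f$ with modulus $\omega$ satisfies* (4.1).

*If $X$ is also separable, then each of the three families*

$$\{\operatorname{Rep}(f)\},\qquad\{\operatorname{Clo}(f)\},\qquad\{\operatorname{Crit}(f)\},$$

*where $f$ ranges over the continuous functions on $X$, is exactly the family of coanalytic subsets of $X$.*

**Proof.** The second assertion follows from the first and Proposition 2.2. To prove the first, we verify the hypotheses of Lemma 4.1.

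We begin by inserting a free first entry in (5.2). That is, we replace the sets $R_s$ by $R'_{(m)}=X$ and $R'_{(m,s)}=R_s$. We may thus assume that, for every $x\notin E$ and every $m\in\mathbb N$, there is $\alpha$ with $\alpha_1=m$ and $x\in\bigcap_nR_{\alpha|n}$.

Fix a bijection of $\mathcal S$ onto the set of indices $i\ge1$, and use it to write $z_s$, $w_s^*$ and $t_s$. Put $e^*=w_0^*$, $p=2z_0^*$, and

$$K=\pi\Big(\Big\{t\in\ell_1^+:\ t_0=0,\ \ t_s=2\sum_{n\in\mathbb N}t_{(s,n)}\ \text{ for all }s\in\mathcal S\Big\}\Big).$$

By Lemma 5.1, $K$ is a closed convex cone. Let $K^0$ be its negative polar. Enumerate as $(A_k,F_k)$ the following pairs, where $m\in\mathbb N$ and $s\in\mathcal S$:

1. $A=\mathbb B+(K^0\cap m\mathbb B)$ and $F=X$;
2. $A=\mathbb B+[0,m]\,w_s^*$ and $F=X\setminus R_s$;
3. $A=co(\mathbb B\cup\{(1-1/m)p\})$ and $F=\emptyset$.

All these sets $A$ are admissible. All these sets $F$ are open, and hence $F_\sigma$. The pairs of the third kind give condition (i).

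For (ii), we show that $C(S(x))\ne X^*$ implies $x\notin E$. By separation, there is $h\in X\setminus\{0\}$ such that $\langle\cdot,h\rangle$ is bounded above on $C(S(x))$. This set contains $K^0$, and it contains the ray $\mathbb R_+w_s^*$ whenever $x\notin R_s$. By the bipolar theorem, $h=\pi(t)\in K$ with $t$ as in the definition of $K$. By (5.1), $t_s=0$ whenever $x\notin R_s$.

Since $h\ne0$, some $t_s$ is positive. The equations defining $K$ show that $t$ is positive at every nonempty initial segment of $s$, and at some extension $(s,n)$. Repeating this, we obtain $\alpha\in\mathbb N^{\mathbb N}$ with $t_{\alpha|n}>0$ for all $n$. Then $x\in\bigcap_nR_{\alpha|n}$, so $x\notin E$. Consequently $C(S(x))=X^*=C(\mathbb N)$ for $x\in E$.

For (iii), let $x\notin E$ and let $I$ be finite. Only finitely many nodes $s$ occur in the pairs of the second kind indexed by $I$. Choose $\alpha$ such that $x\in\bigcap_nR_{\alpha|n}$ and $\alpha_1$ differs from the first entries of all those nodes. Put

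$$h=\sum_{n\in\mathbb N}2^{-n}z_{\alpha|n}.$$

Then $h\in K$, $\|h\|\le1$, $\langle e^*,h\rangle=0$ and $\langle p,h\rangle=2$.

If $k\in S(x)\cup I$ indexes a pair of the second kind, its node $s$ is not an initial segment of $\alpha$, so $\langle w_s^*,h\rangle=0$. Therefore $\langle\cdot,h\rangle\le1$ on $G$ and on every $A_k$ of the first two kinds with $k\in S(x)\cup I$. Only finitely many indices in $S(x)\cup I$ belong to pairs of the third kind, and on each of the corresponding sets the supremum of $\langle\cdot,h\rangle$ is less than $2$. Hence $p\notin C(S(x)\cup I)$. $\square$

Combining the reflexive and nonreflexive cases gives a criterion that involves no separability assumption.

**Corollary 5.1.** *For a Banach space $X$, the following assertions are equivalent:*

(a) *$X$ is reflexive;*

(b) *for every continuous $f:X\to\mathbb R$, the graph of $\partial_Cf$ is a Borel subset of $X\times X^*$ for the norm topology;*

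(c) *for every continuous $f:X\to\mathbb R$, the set $\operatorname{Crit}(f)$ is Borel.*

**Proof.** Proposition 2.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) follows by taking the section at $0$.

Suppose that $X$ is not reflexive. Take a coanalytic non-Borel set $E_0\subset\mathbb R$ (see [13, Theorem 14.2]) and a nonzero $x^*\in X^*$. The set $E=\{x:\langle x^*,x\rangle\in E_0\}$ is co-Souslin. It is not Borel, since its trace on a line transversal to $\ker x^*$ is a copy of $E_0$. By Theorem 5.2, $E=\operatorname{Crit}(f)$ for some continuous $f$, so (c) fails. $\square$
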